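# A Dichotomy for Quantified Constraint Satisfaction under Hybrid Language and Treewidth Restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Quantified Constraint Satisfaction Problem (QCSP) under a hybrid restriction: a finite constraint language on a finite domain is fixed and the treewidth is bounded, while the quantifier prefix is arbitrary. We prove a dichotomy that covers every such language. First, if the language defines a gadget that we call a relay, the problem is PSPACE-complete already for some constant pathwidth. Second, if it defines no relay, the problem is in coNP for every fixed treewidth. Unless PSPACE $=\Pi_2^p$, the first case holds exactly when the unrestricted problem is PSPACE-complete. Finally, we give a three-element language without a relay that stays coNP-complete for constant pathwidth. For languages containing all unary relations, the dichotomy sharpens to polynomial time versus PSPACE-complete.

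## Introduction

In a QCSP, two players assign variables in the order of a quantifier prefix, and the existential player tries to satisfy a conjunction of constraints. The problem is PSPACE-complete (Börner et al. 2009). To make it easier one can restrict the relations, the constraint graph, or both, and classes of the last kind are called hybrid. Gao, Yin, and Zhou (2011) lifted the broken-triangle property (Cooper, Jeavons, and Salamon 2010) to QCSPs and asked what it takes for a hybrid class to be tractable under quantification. They gave sufficient conditions. We look for a classification, and we choose the most basic hybrid restriction: a fixed language together with bounded treewidth.

Each half of this restriction has been studied separately. On the structural side, bounded treewidth gives tractability when the domain and the number of alternations are also bounded (Chen 2004). So do width measures that take the prefix into account (Chen and Dalmau 2012; Ganian and Gründel 2026). With unbounded domains, even trees are hard (Gottlob, Greco, and Scarcello 2005). With unbounded alternation, quantified Boolean formulas of constant pathwidth are PSPACE-complete (Atserias and Oliva 2014).

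On the relational side, a fixed language can make the problem complete for NP, coNP, DP, $\Theta_2^p$, $\Pi_2^p$ or PSPACE (Zhuk and Martin 2022; Zhuk 2024). The strongest general theorem is due to Zhuk (2024): every language is PSPACE-complete or in $\Pi_2^p$. His reduction does not keep the width bounded. The reduction of Atserias and Oliva does, but it concerns Boolean clauses.

Two questions therefore remain. Is there a PSPACE-complete language that every treewidth bound makes easier? And what happens to the other languages? We answer both. A language with a relay is PSPACE-complete for constant pathwidth, where the constant depends on the language. A language without one is in coNP for every fixed treewidth, and coNP-completeness does occur. We do not determine in general which languages without a relay are polynomial. We do settle this for languages containing all unary relations.

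Several ideas come from Zhuk (2024). A relay is a variant of his mighty tuples, and we use his series gadget for quantifiers. He also discovered that arc consistency decides an exponentially large unfolding of the instance, and that it needs only a polynomial part of it. We need these two facts for constraints that can be evaluated in polynomial time on bounded treewidth, so we prove them in full. This also gives a short proof of his dichotomy. The new device in our hardness proof is to synchronize distant parts of a narrow graph through their positions in the prefix.

## Preliminaries

### Problem Definitions

**Definition 1.** A *language* $\Gamma$ is a finite set of relations, of any arities, on a finite set $A$. A *q-formula* is built from atoms over $\Gamma$ and equalities using $\wedge$, $\exists$ and $\forall$. A *pp-formula* is one without $\forall$. QCSP($\Gamma$) is the problem of deciding a prenex q-sentence. The treewidth and pathwidth of an instance are those of the graph that joins variables occurring in a common atom.

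As usual, equalities can be removed by contracting edges, which increases neither width.

Consider a matrix (the quantifier-free part) of treewidth $k$. Take $d$ copies of it, identify some copies of the same variable, and add constants and unary constraints. We call the result a *$d$-fold expansion*. Its treewidth is less than $d(k+1)$, so for fixed $d$ and $k$ it can be solved in polynomial time (Freuder 1990; Bodlaender 1996).

### Consistency

Let $I$ be an unquantified instance, that is, a CSP. A *tree covering* of $I$ is a CSP whose variable–constraint incidence graph is a tree. Its variables are labelled by variables of $I$, so that each of its constraints is a copy of a constraint of $I$.

We use two standard facts. Enforcing (generalized) arc consistency on $I$ empties no domain iff all tree coverings are satisfiable. The domains that it leaves are pp-definable from the constraints.

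A relation is *subdirect* on a set $E$ if each of its unary projections is $E$. For a binary relation $P$ we write $V+P=\{v: (u,v)\in P \text{ for some } u\in V\}$.

### Constants and Relays

A language need not contain constants, so we first pass to a structure that has enough of them. Let $\mathbb B$ be the direct power of $(A,\Gamma)$ whose coordinates are the maps $i:A\to A$, and let $B$ be its domain. A q-formula holds in $\mathbb B$ iff it holds in every coordinate. For $a\in A$, define $z_a\in B$ by $z_a(i)=i(a)$.

**Lemma 1.** *There are a set $C\subseteq B$ and a map $e:B\to C$ fixing $C$ pointwise with the following properties. Call a relation* definable *if a q-formula with constants from $C$ defines it in $\mathbb B$.*

1. *The map $e$ preserves every definable relation.*
2. *An instance of QCSP($\Gamma$) is true iff it is true in $\mathbb B$, iff it is true in $\mathbb B$ with the universal variables restricted to $C$.*
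3. *A prenex sentence over $\mathbb B$ with constants from $C$ can be turned in polynomial time into an equivalent instance of QCSP($\Gamma$). The pathwidth grows by at most a constant.*

*Proof.* Let $\mathcal D$ consist of the relations q-definable in $\mathbb B$ with the constants $z_a$. Let $M$ be the monoid of maps $B\to B$ that preserve all of them. Viewed as a $|B|$-ary relation, $M$ is an intersection of members of $\mathcal D$. Finitely many of these suffice, so $M\in\mathcal D$.

Choose $e\in M$ with the smallest image $C$. After passing to a power, $e$ fixes $C$ pointwise. Each $z_a$ lies in $C$, because $\{z_a\}\in\mathcal D$. Item 1 follows, since $e$ preserves $\mathcal D$ and fixes the constants.

For item 2, truth in $A$ gives truth in $\mathbb B$, which gives truth against moves from $C$. Conversely, take a strategy that wins against moves from $C$. Answer $a$ as it answers $z_a$, and read the answer at the coordinate $i=\mathrm{id}$. This wins in $A$.

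For item 3, write the sentence as $\Psi(\bar c)$, where $\bar c$ lists $C$. It is equivalent to $\exists\theta\,(M(\theta)\wedge\Psi(\theta\bar c))$. Indeed, $\Psi(\theta\bar c)$ implies $\Psi((e\theta)^j\bar c)$ for all $j\ge1$, and $e\theta$ permutes $C$ by minimality. The new sentence uses only the constants $z_a$. It holds in $\mathbb B$ iff it holds in $A$ with the $z_a$ as outermost universal variables. Only constantly many variables have been added. □

**Definition 2.** Let $D\subseteq B^N$ be definable. A *family* on $D$ is a map $f$ from $B^m$ to the equivalence relations on $D$ such that $\{(\alpha,u,v):(u,v)\in f(\alpha)\}$ is definable. A *relay* is a family $Q$ together with $b,c\in D\cap C^N$ such that $(b,c)\in Q(\alpha)$ for every constant tuple $\alpha=(x,\dots,x)$, but not for every tuple $\alpha$.

Families on $D$ are closed under substitution of variables, intersection, and join. The join is definable because it is a bounded composition.

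**Example 1.** Suppose $\Gamma$ defines $\{0\}$, $\{1\}$ and the relation "$u,v\in\{0,1\}$, and $u=v$ if $(x,x')=(0,1)$". Read coordinatewise, this is a family $Q(x,x')$. The two constant functions $0$ and $1$ lie in $C$ by Lemma 1. They are related when $x=x'$, but not when $x$ and $x'$ are the constant functions $0$ and $1$. So $\Gamma$ has a relay.

## Basic Tractable Class

A language has *polynomially generated powers* (PGP) if its polymorphisms generate $A^n$ from polynomially many tuples. Some such languages have an NP-complete QCSP (Zhuk and Martin 2022). A known reduction makes all of them easy on bounded treewidth.

**Theorem 1.** *If $\Gamma$ has PGP, then for every $k$ the instances of QCSP($\Gamma$) of treewidth at most $k$ can be decided in polynomial time.*

*Proof.* By Zhuk (2021, Theorems 2 and 9), there is an $r$ such that an instance is true iff all the following sentences are true. Keep at most $r$ of the universal variables, and replace each maximal run of the others by a single new outermost universal variable.

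There are polynomially many such sentences. Each has at most $2r+1$ universal variables, so it is equivalent to an $|A|^{2r+1}$-fold expansion of the matrix. □

## Languages with a Relay

### Networks

We first isolate a reachability problem that is hard for constant width.

**Definition 3.** A *network* consists of an undirected graph, a set of Boolean variables called *bits*, and a linear order on the vertices and bits. An edge may be labelled by a literal over the bits. A *state* is a pair $(u,\sigma)$ of a vertex and an assignment to all bits. There are two kinds of moves:

- from $(u,\sigma)$ to $(u',\sigma)$, if $uu'$ is an edge that is unlabelled or whose label is true under $\sigma$;
- from $(u,\sigma)$ to $(u,\sigma')$, if $\sigma$ and $\sigma'$ agree on the bits that precede $u$.

A network whose order begins with terminals $s,t$ *conducts* if $t$ can be reached from $s$. Its *width* is the pathwidth of the graph obtained by joining each bit to the ends of the edges that it labels.

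Let $\psi=\kappa_1\wedge\dots\wedge\kappa_p$ be a CNF. Its *clause network* has a hub $h$ and an exit $t'$. For each literal $\ell$ of each clause $\kappa_j$, it has a path $h,u_{j\ell},y_{j\ell}$. The first edge of this path is labelled $\ell$, and the second is labelled by a new bit $q_{j\ell}$. A further new bit $q_{p+1}$ labels the edge $ht'$.

We call the new bits *clocks*. Let $K_j$ be the set of clocks with first index $j$, and let $Y_j$ be the set of vertices $y_{j\ell}$. The order is

$$\text{variables of }\psi,\ \ t',\ \ Y_p,\ K_{p+1},\ Y_{p-1},\ K_p,\ \dots,\ Y_1,\ K_2,\ K_1,\ \ h \text{ and the } u_{j\ell}.$$

Thus a visit to $Y_j$ can change exactly the clocks in $K_1,\dots,K_{j+1}$, and nothing can be changed at $h$ or $u_{j\ell}$. A state at $h$ is *initial* if all clocks outside $K_1$ are false.

**Lemma 2.** *Fix a truth value for every literal of $\psi$. If every clause has a true literal, then $t'$ is reachable from the initial state in which the clocks of $K_1$ are true. Otherwise $t'$ is reachable from no initial state.*

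*Proof.* In the first case, do the following for $j=1,\dots,p$. Go to $y_{j\ell}$ for a true literal $\ell$, make the clocks of $K_{j+1}$ true, and return to $h$. Then go to $t'$.

Suppose now that $\kappa_j$ has no true literal. We claim that the clocks in $K_{j+1},\dots,K_{p+1}$ stay false. While they are false, neither $t'$ nor any $Y_i$ with $i>j$ can be entered. The set $Y_j$ cannot be entered at all. A visit to $Y_i$ with $i<j$ changes only clocks in $K_1,\dots,K_j$. □

**Lemma 3.** *Deciding whether a network conducts is PSPACE-hard for networks of some constant width.*

*Proof.* Take a quantified Boolean formula with variables $x_1,\dots,x_n$, in prefix order, and CNF matrix $\psi$. Create vertices $s_i,t_i$ for $0\le i\le n$, with terminals $s_0,t_0$.

- If $x_i$ is existential, add unlabelled edges $s_{i-1}s_i$ and $t_it_{i-1}$.
- If $x_i$ is universal, add a vertex $r_i$. Add edges $s_{i-1}s_i$ and $t_ir_i$ labelled $\neg x_i$, and edges $r_is_i$ and $t_it_{i-1}$ labelled $x_i$.

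Attach the clause network of $\psi$ with $t'=t_n$. Join $s_n$ to $h$ by a path, the *sweep*, which has one edge labelled $\neg q$ for each clock $q\notin K_1$. The order is $s_0,t_0,r_1,x_1,s_1,t_1,\dots,r_n,x_n,s_n,t_n$, then the rest of the clause network, then the inner vertices of the sweep.

Identify states that are joined by moves of the second kind. For an assignment $\tau$ to $x_1,\dots,x_i$, let $G_\tau$ be the graph of the states that extend $\tau$ and whose vertex is $s_i$ or later. It meets the other states only through $(s_i,\tau)$ and $(t_i,\tau)$. We claim that it connects these two iff the formula is true under $\tau$.

For $i=n$ this is Lemma 2, because the sweep leads from $s_n$ to exactly the initial states. For $i<n$, the graph $G_\tau$ consists of $G_{\tau0}$ and $G_{\tau1}$. They are connected in parallel if $x_{i+1}$ is existential, and in series through $r_{i+1}$ if it is universal. The claim follows by induction.

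To bound the width, put $h,s_n,t_n,q_{p+1}$ in every bag and run through $i=1,\dots,n$. At stage $i$, hold $s_{i-1},t_{i-1},r_i,x_i,s_i,t_i$. Introduce and forget $u_{j\ell},y_{j\ell},q_{j\ell}$ for the occurrences of $x_i$, one at a time. Let the sweep visit the clocks in this same order, and hold its current edge. All bags have constant size. □

### From Relays to Networks

To simulate a bit we need two opposite literals, and they must work whatever values the universal player chooses.

**Lemma 4.** *Let $(Q,b,c)$ be a relay on $D$. There are families $g(w)$, $f_0(w,x)$, $f_1(w,x)$ on $D$, where $w$ and $x$ are tuples of variables, tuples $\iota,\alpha_0,\alpha_1$, an equivalence relation $\nu$ on $D$ with $(b,c)\notin\nu$, and a pair $(b',c')\in D^2\setminus\nu$, such that:*

1. *$g(w)\subseteq f_i(w,x)$ for all $w,x$, and $f_i(\iota,\alpha_i)\subseteq\nu$, for $i=0,1$;*
2. *for every $\alpha$, the pair $(b',c')$ lies in $f_0(\iota,\alpha)$ or in $f_1(\iota,\alpha)$;*
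3. *if a family $f$ satisfies $f(w)\supseteq g(w)$ for all $w$, and $f(\iota)\not\subseteq\nu$, then $(b,c)\in f(w)$ for all $w$.*

*Proof.* Call an equivalence relation on $D$ *separating* if it omits $(b,c)$. For separating $\nu$ and $\nu'$, a *morphism* $\nu\to\nu'$ is a map $\theta:B\to B$ such that $f(\alpha)\subseteq\nu$ implies $f(\theta\alpha)\subseteq\nu'$, for all families $f$ and tuples $\alpha$. Morphisms compose.

Some value of $Q$ is separating. By finiteness, we can choose $\nu$ that receives a morphism from this value and that has a morphism back from every $\nu'$ to which it has one. Let $r:\nu\to\nu$ be a morphism with the smallest image $X$. After passing to a power, $r$ fixes $X$ pointwise. Then $Q(\alpha)\subseteq\nu$ for some $\alpha\in X^m$, where $m$ is the number of variables of $Q$.

Index the variables $w$ by $X$, so that a value of $w$ is a map $X\to B$. Let $\iota$ be the inclusion map. Let $g$ be the join of the finitely many families $f(w)$ with $f(\iota)\subseteq\nu$. Then $g(\iota)\subseteq\nu$.

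*Item 3.* Suppose $f\supseteq g$, and $\nu'=f(w)$ is separating for some $w$. We show that $f(\iota)\subseteq\nu$.

The map $\theta=wr$ is a morphism $\nu\to\nu'$. Indeed, if $f'(\alpha)\subseteq\nu$, then $f'(r\alpha)\subseteq\nu$. So the family $v\mapsto f'(vr\alpha)$ is one of those joined in $g$, and $f'(\theta\alpha)\subseteq g(w)\subseteq\nu'$.

Take a morphism $\theta':\nu'\to\nu$ and put $\eta=r\theta'\theta$. We have $\eta r=\eta$ and $\eta(B)\subseteq X$, so $\eta$ permutes $X$ by minimality. Choose $j\ge1$ such that $\eta^j$ fixes $X$ pointwise. Then $\eta^{j-1}r\theta'$ is a morphism $\nu'\to\nu$ that sends $w$ to $\iota$. Hence $f(\iota)\subseteq\nu$.

*Item 1.* Let $x$ consist of $m|X|$ variables, and consider all atoms $Q(x_{i_1},\dots,x_{i_m})$ with distinct indices. Call a set of atoms *satisfiable* if some assignment of values from $X$ makes each of them a subset of $\nu$. A single atom is satisfiable. The set of all atoms is not, because some $m$ variables always receive the same value.

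Split a minimal unsatisfiable set into two nonempty parts. Let $f_i$ be the join of $g$ and the atoms of part $i$, and let $\alpha_i$ satisfy that part.

*Item 2.* If $\beta$ has entries in $X$, then $f_i(\iota,\beta)\not\subseteq\nu$ for some $i$. Item 3, applied to $w\mapsto f_i(w,w\beta)$, gives $(b,c)\in f_i(\iota,\beta)$. So for every tuple $\alpha$ over $B$ we can choose $i(\alpha)$ with $(b,c)\in f_{i(\alpha)}(\iota,r\alpha)$. Put

$$\Pi=\bigcap_\alpha f_{i(\alpha)}(\iota,\alpha).$$

This is the value of a single family at one long tuple. Applying $r$ to that tuple gives a value that contains $(b,c)$. Since $r$ is a morphism $\nu\to\nu$, it follows that $\Pi\not\subseteq\nu$. Choose $(b',c')\in\Pi\setminus\nu$. □

**Theorem 2.** *If $\Gamma$ has a relay, then there is a $k$ such that QCSP($\Gamma$) is PSPACE-complete for instances of pathwidth at most $k$.*

*Proof.* Membership in PSPACE is standard. For hardness, take a network from Lemma 3. We build a formula $F(w,s,t)$ as follows.

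Follow the order of the network. Quantify each nonterminal vertex existentially, as a tuple in $D$. Quantify each bit universally, as a tuple of the same length as $x$ in Lemma 4. For each edge $uu'$, require $(u,u')$ to lie in

- $f_1(w,x)$ if the edge is labelled $x$;
- $f_0(w,x)$ if it is labelled $\neg x$;
- $g(w)$ if it is unlabelled.

View $F(w)$ as a binary relation on $D$. It has three properties.

First, $F(w)\supseteq g(w)$. Indeed, the existential player can give every nonterminal vertex the value of $s$.

Second, if the network conducts, then $F(\iota)\subseteq\nu$. Let the universal player use $\alpha_1$ for true and $\alpha_0$ for false. A winning strategy then gives a value to every state. This value is unchanged by moves of the second kind, and it stays in its $\nu$-class under moves of the first kind.

Third, if the network does not conduct, then $(b',c')\in F(\iota)$. The existential player reads a move $\alpha$ as true if $(b',c')\in f_0(\iota,\alpha)$, and as false otherwise. By Lemma 4(2), every edge with a false label then allows the pair $(b',c')$. She plays $b'$ at the states reachable from $s$, and $c'$ at the others. This depends only on earlier bits, so it is a strategy. The two ends of every edge without a false label receive equal values, so the strategy wins.

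Let $\hat F(w)=(F(w)\circ F(w)^{-1})^{|D|}$. This is the equivalence relation generated by $F(w)$, so $\hat F$ is a family containing $g$. Consider the sentence

$$\forall w\ \ (b,c)\in\hat F(w).$$

If the network conducts, the sentence fails at $w=\iota$. Otherwise it holds, by Lemma 4(3).

The sentence consists of $2|D|$ copies of $F$, which share only constantly many variables. In each copy, every edge is replaced by a fixed formula, whose own quantifiers can be moved to the end of the prefix. So the pathwidth is constant. Lemma 1(3) completes the reduction, since PSPACE is closed under complement. □

**Corollary 1.** *Let $\Gamma$ contain all unary relations on $A$. If $\Gamma$ has PGP, then QCSP($\Gamma$) is in P for every fixed treewidth. Otherwise it is PSPACE-complete for some constant pathwidth.*

*Proof.* The first part is Theorem 1. Suppose $\Gamma$ does not have PGP. Its polymorphisms are idempotent. By Zhuk (2019), there are proper subsets $A_0,A_1$ covering $A$ such that every polymorphism has an argument position with the following property: if that argument lies in $A_i$, so does the output.

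Put $\rho=A_0^2\cup A_1^2$. The relation $\rho(x,x')\vee\rho(u,v)$ is preserved by all polymorphisms, so it is pp-definable. Pick $b\notin A_1$ and $c\notin A_0$, and restrict $u,v$ to $\{b,c\}$. The result is the full relation on $\{b,c\}$ when $\rho(x,x')$ holds, and equality otherwise. As in Example 1, this gives a relay, and Theorem 2 applies. □

## Languages without a Relay

Throughout this section, $\Gamma$ has no relay.

### Relaxations

**Definition 4.** For definable relations, write $R\trianglelefteq_0R'$ if there is a definable relation $R(w)$, with a parameter $w\in B^B$, such that

- $R=R(\mathrm{id})\subseteq R(w)$ for all $w$;
- $R(w)=R'$ for every constant map $w$.

Let $\trianglelefteq$ be the transitive closure of $\trianglelefteq_0$.

The relation $\trianglelefteq$ is reflexive and implies inclusion. It is also preserved by pp-formulas: if $R_i\trianglelefteq R_i'$ for all $i$, then $\varphi(R_1,R_2,\dots)\trianglelefteq\varphi(R_1',R_2',\dots)$. For $\trianglelefteq_0$, use the same $w$ in every atom. The general case follows step by step.

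**Lemma 5.** *Let $P\trianglelefteq P'$ be binary relations on $B^N$, and let $b,c\in C^N$ each lie on a closed directed $P$-walk. If there is a directed $P'$-walk from $b$ to $c$, then there is a directed $P$-walk from $b$ to $c$.*

*Proof.* It suffices to treat $P\trianglelefteq_0P'$. By applying $e$, we may assume that all the given walks lie in $C^N$. Let $\ell$ be a common multiple of the lengths of the two closed walks that exceeds the length of the $P'$-walk. After moving $c$ along its closed walk, we may assume that $(b,c)\in(P')^\ell$.

Put $D=\{u:(u,u)\in P^\ell\}$, which contains $b$ and $c$. Let $\le_w$ be the transitive closure of $P(w)^\ell\cap D^2$. It is a definable preorder on $D$. Write $\le$ for the case $w=\mathrm{id}$, and $\le'$ for constant $w$. We have $b\le'c$, and it suffices to prove $b\le c$.

Suppose this fails. Among all pairs $b,c\in D\cap C^N$ with $b\le'c$ and $b\not\le c$, choose one for which

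$$[b,c]=\{u\in D\cap C^N:b\le'u\le'c\}$$

is smallest. If $c\le'b$, then the family ${\le_w}\cap{\ge_w}$ is a relay. So $c\not\le'b$.

Let $Q(w)$ be the equivalence relation generated by $\le_w$ on the definable set $\{u\in D:b\le'u\le'c\}$. It contains $(b,c)$ for constant $w$. We show that $(b,c)\notin Q(\mathrm{id})$, so that $Q$ is a relay, a contradiction.

Suppose instead that a $\le$-zigzag joins $b$ to $c$ in this set. By applying $e$, we may assume that it lies in $[b,c]$. We prove by induction that $b\le v$ for each of its vertices $v$. Upward steps are clear, so suppose $b\le u$ and $v\le u$.

- If $c\not\le'v$, then $[b,v]$ is smaller than $[b,c]$. Hence $b\le v$.
- If $c\le'v$, then $c\le'u$. So $[u,c]$ omits $b$ and is smaller than $[b,c]$. Hence $b\le u\le c$, which is impossible.

At the last vertex we obtain $b\le c$, contrary to the choice of the pair. □

By Lemma 1(1), a pp-formula in definable relations has the same solutions in $C$ whether its quantifiers range over $B$ or over $C$. From now on, all CSP variables range over $C$, and we use the same symbol for a definable relation and its restriction to $C$.

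The next lemma is the analogue, for $\trianglelefteq$, of a theorem on absorbing subuniverses by Barto, Kozik, and Willard (2012). Brady (2022) treats the version for Jónsson absorption.

**Lemma 6.** *Let $E\subseteq C^N$ be nonempty and definable, and let $R\trianglelefteq R'$ be $n$-ary relations on $E$. If $R$ is subdirect on $E$ and $R'$ contains all constant tuples, then $R$ contains a constant tuple.*

*Proof.* We use induction on $|E|$. The case $|E|=1$ is trivial.

By a *tree* we mean a conjunction of $R$- and $R'$-constraints over $E$ whose incidence graph is a tree, with some variables marked. For $V\subseteq E$, the *range over $V$* of a variable is the set of its values in those solutions whose marked variables all lie in $V$. If nothing is marked, every range is $E$, by subdirectness.

Write $V\to V'$ if $V'$ is a range over $V$. This relation is transitive, because trees can be attached at marked variables. Consider $\to$ on the nonempty proper definable subsets of $E$. There are such sets, for example singletons. Take a strongly connected component with no outgoing arcs, and let $V$ be an inclusion-maximal member of it.

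We claim that every tree has a solution whose marked variables lie in $V$. The lemma follows from this claim. Starting from $E'=V$, repeatedly replace $E'$ by the intersection of the unary projections of $R\cap(E')^n$. Each set obtained is a range over $V$, so it is nonempty. At the fixed point, $R\cap(E')^n$ is subdirect on the proper definable subset $E'$, and induction applies.

Suppose the claim fails, and take a counterexample with a minimal set of marks. Unmark one variable $u$. Its range is now nonempty and disjoint from $V$. Unmark the other variables one at a time, until the range of $u$ first becomes $E$. Let $v$ be the last variable unmarked, and let $P_1$ be the relation on $(v,u)$ that the tree defines at that moment, with the remaining marked variables in $V$. Then

$$E+P_1=E,\qquad V_1:=V+P_1\neq E,\qquad V_1\not\subseteq V.$$

Since $V\to V_1$, the set $V_1$ lies in the chosen component.

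Replacing $R$ by $R'$ throughout gives $P_1\trianglelefteq P_1'$. The relation $P_1'$ contains $(a,a)$ for every $a\in V$. So $V+P_1'$ is a range over $V$ that contains $V\cup V_1$. By the maximality of $V$, we get $V+P_1'=E$.

We also have $V_1\to V$. Apply the same unmarking to a tree that witnesses this. It gives a definable $P_2$ with $E+P_2=E$ and $V\subseteq V_1+P_2\ne E$. By maximality, $V_1+P_2=V$.

Let $P$ be $P_1$ followed by $P_2$, and let $P'$ be $P_1'$ followed by $P_2$. Then

$$P\trianglelefteq P',\qquad V+P=V,\qquad E+P=E,\qquad V+P'=E.$$

Every element outside $V$ has a $P$-predecessor, which also lies outside $V$. So some $c\notin V$ lies on a closed $P$-walk. This $c$ has a $P'$-predecessor in $V$. Every element of $V$ has a $P$-predecessor in $V$. So there is a $P'$-walk to $c$ from some $b\in V$ that lies on a closed $P$-walk. Lemma 5 gives a $P$-walk from $b$ to $c$, contradicting $V+P=V$. □

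### The Unfolding

After adding dummy variables, an instance has the form $\Phi=\exists y_0\forall x_1\exists y_1\dots\forall x_n\exists y_n\,\varphi$. Following Zhuk (2024), we look ahead only along continuations that are almost constant.

**Definition 5.** For $\alpha\in C^m$ with $m<n$, define relations on $(y_0,\dots,y_m)$ by

$$W_\alpha=\forall x\,\exists y_{m+1}\dots\exists y_n\ \varphi(\bar y;\alpha,x,\dots,x),$$

$$S_\alpha=\forall x\,\exists y_{m+1}\,\forall x'\,\exists y_{m+2}\dots\exists y_n\ \varphi(\bar y;\alpha,x,x',\dots,x').$$

Here the quantifiers range over $B$. For $m=n$, put $S_\alpha=W_\alpha=\varphi(\bar y;\alpha)$.

Let $T\subseteq C^{\le n}$ be nonempty and closed under prefixes. The CSP $I_T$ has a variable $y_\alpha$ for each $\alpha\in T$. For each $\alpha\in T$, it imposes $S_\alpha$ on the variables indexed by the prefixes of $\alpha$.

If $\Phi$ is true, then every $I_T$ is satisfiable: apply $e$ to a winning strategy in $\mathbb B$. If $\Phi$ is false, then $I_T$ is unsatisfiable for $T=C^{\le n}$, by Lemma 1(2). We also have

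$$S_\alpha\trianglelefteq W_\alpha,\qquad\qquad S_\alpha\subseteq\exists y_{m+1}W_{\alpha a}\quad(m<n,\ a\in C).\tag{1}$$

The inclusion is immediate. For $m<n$, the first statement is witnessed by

$$W_\alpha\wedge\bigwedge_{x\in B}\exists y_{m+1}\bigwedge_{x'\in B}\exists y_{m+2}\dots\exists y_n\ \varphi(\bar y;\alpha,w(x),w(x'),\dots,w(x')).$$

**Lemma 7.** *If all tree coverings of $I_T$ are satisfiable, then so is $I_T$.*

*Proof.* Working up from the leaves of $T$, define

$$G_\alpha=S_\alpha\wedge\bigwedge_{\alpha a\in T}H_{\alpha a},\qquad H_{\alpha a}=\exists y_{m+1}G_{\alpha a},$$

where $m$ is the length of $\alpha$. Put $H'_{\alpha a}=\exists y_{m+1}W_{\alpha a}$. By (1) and induction, $G_\alpha\trianglelefteq S_\alpha\trianglelefteq W_\alpha$. Hence $H_{\alpha a}\trianglelefteq H'_{\alpha a}$, and $S_\alpha\subseteq H'_{\alpha a}$.

The instance $I_T$ is satisfiable iff the relation $G$ at the root is nonempty. So it suffices to replace the constraints $S_\alpha$ by $G_\alpha$ one at a time, children before parents, and to show that all tree coverings remain satisfiable.

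Consider the step at $\alpha$. Let $I$ be the instance before this step, and enforce arc consistency on it. Let $J$ be a tree covering of the instance after the step. Replacing each copy of $G_\alpha$ in $J$ by $S_\alpha$ gives a tree covering of $I$. Let $E$ be the set of solutions of that covering within the arc consistent domains. Then $E$ is definable and nonempty, and it projects onto the arc consistent domain of each variable.

To solve $J$, we need a member of $E$ that satisfies some further constraints $H_j(v_{j0},\dots,v_{jm})$, each of which is a copy of some $H_{\alpha a}$. If there are none, we are done. Otherwise define a relation $R$ on $E$ with coordinates $(j,i)$. A tuple of solutions $(s^{ji})$ lies in $R$ iff

$$\big(s^{j0}(v_{j0}),\dots,s^{jm}(v_{jm})\big)\in H_j\quad\text{for all }j.$$

Define $R'$ in the same way from the relations $H_j'$. Then $R\trianglelefteq R'$. Since $S_\alpha\subseteq H'_j$, the relation $R'$ contains all constant tuples.

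The relation $R$ is subdirect on $E$. Indeed, each $G_{\alpha a}$ is a constraint of $I$. So the value $s^{ji}(v_{ji})$ of a given $s^{ji}\in E$ extends to a tuple of $H_j$ within the arc consistent domains. Every other entry of this tuple extends to a member of $E$. The other indices $j$ are filled in the same way.

By Lemma 6, $R$ contains a constant tuple, and this is a solution of $J$. □

**Lemma 8.** *If $\Phi$ is false, then $I_T$ is unsatisfiable for some $T$ of size polynomial in $n$.*

*Proof.* Let $\bar S_\alpha$ be the conjunction of the $S_\gamma$ over all prefixes $\gamma$ of $\alpha$. It has the same variables as $S_\alpha$. If $\alpha^-$ is $\alpha$ without its last letter, then (1) gives

$$\exists y_\alpha\,\bar S_\alpha\ \trianglelefteq\ \bar S_{\alpha^-}.\tag{2}$$

By Lemma 7, the CSP with all the constraints $\bar S_\alpha$, for $\alpha\in C^{\le n}$, has an unsatisfiable tree covering. Choose such a covering $J$ with the fewest constraints. Subject to that, minimize the total length of their indices $\alpha$. We bound the size of $J$, and may assume that it has at least two constraints.

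*The last variable of a constraint occurs in no other constraint.* Suppose the last variable of a copy of $\bar S_\alpha$ also occurs in a copy of $\bar S_\beta$. Then $\alpha$ is a prefix of $\beta$, so $\bar S_\beta$ implies $\bar S_\alpha$. Delete the first constraint, and identify each of its variables with the equally labelled variable of the second. The result is an unsatisfiable tree covering with fewer constraints, a contradiction.

Hence every index $\alpha$ is nonempty, and any single constraint $\bar S_\alpha$ can be replaced by $\bar S_{\alpha^-}$. By minimality, this replacement makes $J$ satisfiable.

*Every variable lies in at most $|C|$ constraints.* Each branch at a variable allows a subset of $C$, and these subsets have empty intersection. At most $|C|$ of them already have empty intersection.

*Paths are short.* Let $v_0,\dots,v_r$ be the variables along a path in $J$, and let $0<i<r$. Let $U_i$ be the set of values of $v_i$ allowed by the branch at $v_i$ that contains $v_0$. Let $U_i'$ be the set allowed by all the remaining constraints. These two sets are disjoint.

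Suppose $(U_i,U_i')=(U_j,U_j')=(U,U')$ for some $i<j$. The constraints between the two cuts define a relation $P$ on $(v_i,v_j)$, with

$$U+P=U,\qquad U'+P^{-1}=U'.$$

Replace one of these constraints $\bar S_\alpha$ by $\bar S_{\alpha^-}$. By (2), this gives $P\trianglelefteq P'$. Since $J$ becomes satisfiable, $P'$ has an edge from $U$ to $U'$.

Every element of $U$ has a $P$-predecessor in $U$, and every element of $U'$ has a $P$-successor in $U'$. So this edge extends to a $P'$-walk from some $b\in U$ to some $c\in U'$, both of which lie on closed $P$-walks. Lemma 5 gives a $P$-walk from $b$ to $c$, contradicting $U+P=U$. Hence the pairs $(U_i,U_i')$ are distinct, and $r\le4^{|C|}+1$.

Each constraint has at most $n+1$ variables, so $J$ has polynomial size. Let $T$ consist of the labels of its variables. This set is closed under prefixes, and a solution of $I_T$ would give a solution of $J$. □

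**Theorem 3.** *If $\Gamma$ has no relay, then for every $k$ the problem QCSP($\Gamma$) is in coNP for instances of treewidth at most $k$. Without a bound on the treewidth, it is in $\Pi_2^p$.*

*Proof.* By Lemmas 7 and 8, $\Phi$ is false iff arc consistency refutes $I_T$ for some $T$ of polynomial size. We guess $T$ and enforce arc consistency.

This requires polynomially many tests of whether some $S_\alpha$ contains a tuple within given unary sets. Expanding $\forall x$ and $\forall x'$ turns each test into a $|B|^2$-fold expansion of $\varphi$ over the fixed structure $\mathbb B$. For bounded treewidth, each test therefore takes polynomial time.

In general, the satisfiability of $I_T$ is in NP, which gives the bound $\Pi_2^p$. □

## The Dichotomy and Its Optimality

Theorems 2 and 3 together give the main result.

**Theorem 4.** *Let $\Gamma$ be a finite language on a finite domain.*

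1. *If $\Gamma$ has a relay, then QCSP($\Gamma$) is PSPACE-complete for instances of pathwidth at most some constant $k(\Gamma)$.*
2. *Otherwise, QCSP($\Gamma$) is in coNP for instances of treewidth at most $k$, for every $k$.*

*If PSPACE $\ne\Pi_2^p$, then the first case holds exactly when the unrestricted problem QCSP($\Gamma$) is PSPACE-complete.*

We now show that coNP cannot be replaced by P, unless P = NP. Let $\Gamma^*$ be the language on $\{0,1,2\}$ with the following relations. The two gates are those of Zhuk and Martin (2022).

- $\mathrm{AND}(x,y,z)$: if $x,y\in\{0,1\}$, then $z=x\wedge y$.
- $\mathrm{OR}(x,y,z)$: if $x,y\in\{0,1\}$, then $z=x\vee y$.
- $L(x,u,v)$: $u,v\in\{1,2\}$, and if $x=0$ then $u=v$.
- $G(z,u)$: if $z=1$, then $u=2$.
- The unary relation $\{1\}$.

**Theorem 5.** *The language $\Gamma^*$ has no relay, and QCSP($\Gamma^*$) is coNP-complete for instances of some constant pathwidth.*

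*Proof.* Define $f(x,y)=x$ if $x,y\in\{0,1\}$ and $y\le x$, and $f(x,y)=2$ otherwise. This operation is idempotent, and $f(x,0)=x$ for all $x$.

It preserves the two gates, because they are monotone. It preserves $L$, because $\{1,2\}$ is closed under $f$ and $f(x,y)=0$ only if $x=y=0$. It preserves $G$, because $f(x,y)=1$ only if $x=1$, and $f(2,y)=2$. Acting coordinatewise on $B$, it therefore preserves all definable relations.

Let $Q$ be a family, and let $\mathbf 0$ be the constant tuple whose entries are the zero function. Suppose $(u,v)\in Q(\mathbf 0)$. Applying $f$ to $(\alpha,u,u)$ and $(\mathbf 0,u,v)$ gives $(u,f(u,v))\in Q(\alpha)$ for every $\alpha$.

Now let $(b,c)\in Q(\mathbf 0)$, and put $b_1=f(b,c)$ and $c_1=f(c,b)$. Every $Q(\alpha)$ relates $b$ to $b_1$ and $c$ to $c_1$. In particular, $(b_1,c_1)\in Q(\mathbf 0)$. So every $Q(\alpha)$ also relates $b_1$ to $f(b_1,c_1)$ and $c_1$ to $f(c_1,b_1)$.

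These last two elements are equal. In a coordinate where $b$ and $c$ agree, this is clear. In any other coordinate, one of $b_1,c_1$ is $2$, so both elements are $2$. Hence $(b,c)\in Q(\alpha)$ for every $\alpha$, and there is no relay. Membership in coNP follows from Theorem 3.

For hardness, take a CNF $\psi$ and its clause network. Give each literal $\ell$ its own universal variable $x_\ell$. Quantify the clocks universally and the vertices existentially, in the order of the network. A literal or clock counts as true iff its variable has the value $0$. Add the following constraints:

- $L(x,u,v)$ for each edge $uv$, where $x$ is the variable of its label;
- $t'=1$;
- a chain of gates, with innermost existential outputs, that computes $z=\bigwedge_v(x_v\vee x_{\neg v})\wedge\bigwedge_{q\notin K_1}q$, where $v$ runs over the variables of $\psi$;
- $G(z,h)$.

Lay out the chain in the same way as the sweep in Lemma 3. The pathwidth is then constant.

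Suppose $\psi$ is satisfiable. The universal player sets $x_\ell=0$ for the true literals and $x_\ell=1$ for the others, and he uses only $0$ and $1$ for the clocks. In the initial states, $z=1$, so $h=2$. By Lemma 2, a winning strategy would then give $t'=2$. So the instance is false.

Suppose $\psi$ is unsatisfiable. The existential player evaluates the gates correctly on Boolean inputs, and outputs $2$ on all other inputs. Then $z=1$ only if the state at $h$ is initial and no two complementary literals are both true.

If two complementary literals are both true, she gives every vertex the value $1$. Otherwise some clause has no true literal. She then plays $2$ at the states reachable from an initial state, and $1$ at all others. By Lemma 2, this gives $t'=1$. So the instance is true. □

## Conclusions

We have classified the hybrid classes of QCSPs given by a finite language and a sufficiently large treewidth bound: each is PSPACE-complete or in coNP. Unless the polynomial hierarchy collapses, the complete problems for NP, DP, $\Theta_2^p$ and $\Pi_2^p$ that occur among unrestricted languages therefore have no counterpart here, while coNP and PSPACE both survive. For languages with all unary relations, only P and PSPACE-completeness occur.

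Two questions are left open. The first is whether every language without a relay is in P or coNP-complete for large fixed treewidth. The second is what happens to a language with a relay for widths below the constant $k(\Gamma)$.
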